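\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\PP}{\tilde P}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Exact Curvature Guarantees for Log-Concave Mollification of Unit-Speed Paths up to a Half Turn per Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
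\maketitle

\begin{abstract}
A mobile robot with a minimum turning radius cannot follow the polygonal route returned by a planner, and convolution with a mollifier is a cheap way to round that route. Gonz\'alez-Calvin, Jim\'enez and Garc\'ia de Marina bounded the resulting curvature at an isolated corner. Once the window of the mollifier covers several corners, their formula can underestimate the curvature by an arbitrarily large factor. In this work, we find the exact worst case for two classes of paths with overlapping corners, in every dimension and for every even log-concave mollifier supported on $[-\ep,\ep]$. Among unit-speed polygonal paths with segments of length at least $\ell$ and turning angles at most $\alpha$, the planar regular polygon has the largest mollified curvature whenever $(\lceil 2\ep/\ell\rceil+1)\alpha\le\pi$. For unit-speed paths that turn by at most $\omega(L)\le\pi$ along each arc of length $L<2\ep$, we give explicit bounds on speed, curvature and deviation, all attained by one path if $\omega$ is concave. In neither result can $\pi$ be increased. For arbitrary parametrizations with less than a half turn per window, we bound the curvature within a factor of four of the worst case. For the standard mollifier, this lowers the dependence on the ratio $\rho$ between the largest and smallest speeds from linear to $\log^2\rho$.
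\end{abstract}

\section{Introduction}\label{sec:intro}

Autonomous vehicles commonly receive their route as a list of waypoints, while their controllers need a differentiable reference whose curvature respects the turning radius. The step between the two is only reliable if the curvature can be certified in advance. B\'ezier constructions achieve this by fitting curves to the corners \cite{yang}. Convolution treats the whole route in a single operation. It has been used to round polygons in scattering computations \cite{epstein} and, with sufficiently narrow kernels, to smooth manifolds with an arbitrarily small loss of reach \cite{reach}. Gonz\'alez-Calvin, Jim\'enez and Garc\'ia de Marina \cite{source} brought it to path generation, ran it on a microcontroller, and proved a curvature bound for two consecutive segments.

However, that bound certifies a longer route only while the window of the mollifier contains one corner at a time. The guarantee for the waypoint-preserving variant in \cite{directional} has the same restriction. For wider windows, \cite{source} states a global estimate, finds it unsuitable, and recommends using the two-segment formula as an approximation or as the starting point of a numerical search. Wide windows are hard to avoid, since a planner may space its waypoints much more closely than the turning radius of the vehicle.

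In this paper, we treat overlapping corners in any dimension and for any number of segments. The mollifier is even and log-concave, as is the one used in \cite{source}, and its window has length $2\ep$. We prove the following.
\begin{enumerate}
\item For unit-speed polygonal paths with segment lengths at least $\ell$ and turning angles at most $\alpha$, the exact worst case is the planar regular polygon, provided $(\lceil2\ep/\ell\rceil+1)\alpha\le\pi$ (Theorem~\ref{thm:polygon}).
\item For unit-speed paths whose turning is controlled by a modulus $\omega\le\pi$, there is an explicit bound, which is attained when $\omega$ is concave (Theorem~\ref{thm:modulus}). In particular, a total turning $\Theta<\pi$ per window never produces more curvature than a single corner of angle $\Theta$. For every mollifier in our class, the constant $\pi$ is optimal in this result and in the previous one (Proposition~\ref{prop:pi}).
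\item For arbitrary parametrizations, the two-segment bound extends to any window whose velocities do not contain the origin in their convex hull. If the turning per window is less than $\pi$, a second bound is optimal within a factor of four, uniformly in the turning and in the ratio of speeds (Theorem~\ref{thm:speeds}).
\end{enumerate}

The proofs draw on classical ideas. Comparing a space curve with a planar convex one goes back to Cauchy and Schur, whose results concern chord lengths \cite[Sec.~5]{sullivan}. Our sign-change arguments use the cut criterion of Karlin and Novikoff \cite{karlin}. The pairing of points in Theorem~\ref{thm:speed} and the extremal function in Theorem~\ref{thm:modulus} are adapted from the Korneichuk--Stechkin lemma and from Korneichuk's norm estimates for functions of zero mean \cite{korneichuk}. We also use an isoperimetric inequality of Bobkov \cite{bobkov}. Polygons with constrained lengths and angles appear as a discrete model of bounded curvature in \cite{dubins}.

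Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:problem} states the problem and the assumption on the mollifier. Section~\ref{sec:key} develops the comparison tools, from which Section~\ref{sec:curv} derives the curvature guarantees. Section~\ref{sec:ex} compares them with the earlier bounds, and Section~\ref{sec:con} concludes.

\section{Notation}\label{sec:not}

We work in $\R^n$, $n\ge2$, with the Euclidean norm $|\cdot|$, and we identify $\R^2$ with $\mathbb C$. For vectors $X,X'$, we write $[X,X']$ for the segment that joins them, $\angle(X,X')\in[0,\pi]$ for their angle, and $|X\wedge X'|$ for the area of the parallelogram they span. The convex hull of a set $S$ is $\co S$ and its indicator function is $\ind_S$. All functions are Borel measurable.

A \emph{path} is a Lipschitz map $f:\R\to\R^n$ with a fixed representative $f'=vT$ of its derivative, where the speed $v$ is positive and bounded, and $|T|=1$. It has \emph{unit speed} if $v\equiv1$. If $n=2$ and $T=e^{\ii\theta}$, we call the real function $\theta$ a \emph{heading}. A path is \emph{polygonal} if it is affine between the points of a locally finite set of \emph{knots}. In that case $f'$ is taken right-continuous, and the \emph{turning angle} at a knot $t$ is $\angle(T(t-),T(t))$. A finite route is extended to $\R$ by prolonging its end segments, or periodically if it is closed. Finally, the curvature of a $C^2$ map $F$ at a point where $F'\ne0$ is $\kappa_F:=|F'\wedge F''|/|F'|^3$.

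\section{Certified path generation by mollification}\label{sec:problem}

\subsection{Requirements on a curvature guarantee}

Given a mollifier $\varphi$ and $\ep>0$, let $\varphi_\ep(s):=\varphi(s/\ep)/\ep$ and $F:=f*\varphi_\ep$. In \cite[Sec.~V]{source}, the path visits the waypoint $P_j$ at time $j$, so its velocities are $\PP_j:=P_j-P_{j-1}$. The bound proved there for two segments reads
\begin{equation}\label{eq:old}
\kappa_F\le\frac{\|\varphi\|_\infty}{\ep}\,
\frac{|\PP_1\wedge\PP_2|}{\dist(0,[\PP_1,\PP_2])^3},
\end{equation}
and it applies corner by corner when $\ep<1/2$. The estimate stated there for $p$ segments is
\begin{equation}\label{eq:oldglobal}
\kappa_F\le\frac{2\|\varphi\|_\infty}{\ep}\,
\frac{\sum_{j<j'}|\PP_j\wedge\PP_{j'}|}{\dist(0,\co\{\PP_1,\dots,\PP_p\})^3}.
\end{equation}
It can grow like $p^2$, and it gives no information for closed routes. We ask for more.

\begin{problem}[Exact curvature guarantee]\label{prob}
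Given $\varphi$, $\ep$ and a class of paths, find a number $\kappa^*$ such that:
\begin{enumerate}
\item every path of the class satisfies $F'\ne0$ and $\kappa_F\le\kappa^*$ on $\R$;
\item no smaller number has this property;
\item $\kappa^*$ is given by a formula that does not involve the total number of waypoints.
\end{enumerate}
\end{problem}

\subsection{Log-concave mollifiers}

The following assumption is in force throughout the paper.

\begin{assumption}\label{ass}
The function $\varphi:\R\to\R$ is Lipschitz, even, and has integral one. It vanishes outside $(-1,1)$, it is positive on $(-1,1)$, and $\log\varphi$ is concave there.
\end{assumption}

\begin{example}\label{ex:bump}
The standard mollifier, given on $(-1,1)$ by $\varphi(x)=c_1\exp(-1/(1-x^2))$, satisfies Assumption~\ref{ass} because $1/(1-x^2)$ is convex. Its maximum is $\varphi(0)\approx0.8286$.
\end{example}

Under Assumption~\ref{ass} we have $\|\varphi\|_\infty=\varphi(0)$ and $F\in C^2$, and $F\in C^\infty$ if $\varphi\in C^\infty$. Our classes of paths are invariant under shifts of the parameter, so it will suffice to study $F$ at $t=0$. We call $W:=(-\ep,\ep)$ the \emph{window}. Let $\mu$ be the probability measure with density $\varphi_\ep$, let $\Phi_\ep$ be its distribution function, and write $\E[h]:=\int_W h\dd\mu$. On $W$, define $\psi:=-(\log\varphi_\ep)'$, using the right derivative. This function is nondecreasing and almost everywhere odd, and $\E[|\psi|]=2\varphi(0)/\ep$. Differentiating the convolution gives
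\begin{equation}\label{eq:deriv}
F'(0)=\E[f'],\qquad F''(0)=\E[\psi f'].
\end{equation}
If $F'(0)\ne0$, let $N\perp F'(0)$ be a unit vector along the normal component of $F''(0)$, chosen arbitrarily if that component vanishes. Then
\begin{equation}\label{eq:kappa}
Y:=\langle f',N\rangle\quad\text{satisfies}\quad
\E[Y]=0,\qquad \kappa_F(0)=\frac{\E[\psi Y]}{|F'(0)|^2}.
\end{equation}
We can write $Y=v\sin\beta$ with $\beta:=\pi/2-\angle(T,N)\in[-\pi/2,\pi/2]$. By the triangle inequality on the sphere,
\begin{equation}\label{eq:beta}
|\beta(s)-\beta(s')|\le\angle(T(s),T(s')).
\end{equation}

We will also use the profile $I:=\varphi\circ\Phi_1^{-1}$ on $(0,1)$, with $I(0)=I(1)=0$. Its derivative $(\varphi'/\varphi)\circ\Phi_1^{-1}$ is nonincreasing. Hence $I$ is concave, $I(q)=I(1-q)$, and $I$ is nondecreasing on $[0,1/2]$ with maximum $I(1/2)=\varphi(0)$. The only nonelementary result that we quote is the isoperimetric inequality for even log-concave measures on the line.

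\begin{theorem}[{\cite[Sec.~2]{bobkov}}]\label{thm:bobkov}
Let $S\subset\R$ be a Borel set, $s\in W$ and $h>0$. If $\mu(S)\ge\Phi_\ep(s)$, then $\mu(S+(-h,h))\ge\Phi_\ep(s+h)$.
\end{theorem}

\section{Key comparison properties of the mollified path}\label{sec:key}

By \eqref{eq:kappa}, we need an upper bound on the normal acceleration $\E[\psi Y]$ and a lower bound on the speed $|F'(0)|$. This section provides tools for both.

\subsection{Functions with one change of sign}

We say that $h:W\to\R$ \emph{crosses once} if $h(s)>0$ and $s<s'$ imply $h(s')\ge0$. The first part of the next lemma is the cut criterion \cite{karlin}, and the second is the Neyman--Pearson argument.

\begin{lemma}\label{lem:cut}
The following statements hold.
\begin{enumerate}
\item If $h$ is bounded, crosses once and has $\E[h]=0$, then $\E[\chi h]\ge0$ for every nondecreasing $\chi:W\to\R$ with $\E[|\chi|]<\infty$.
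\item If $Z:W\to[0,1]$, then $|\E[\psi Z]|\le I(\E[Z])/\ep$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first statement, we may assume that $h$ takes both signs. Then $s_0:=\inf\{h>0\}$ lies in $W$ and $(\chi-\chi(s_0))h\ge0$. It remains to integrate.

For the second, we may assume $0<\E[Z]<1$. Choose $s_0$ with $\mu((s_0,\ep))=\E[Z]$. The function $\ind_{(s_0,\ep)}-Z$ crosses once and has mean zero, so
\[
\E[\psi Z]\le\E[\psi\ind_{(s_0,\ep)}]=\varphi_\ep(s_0)=I(\E[Z])/\ep .
\]
Since $\E[\psi]=0$, the same inequality for $1-Z$ gives the lower bound.
\end{proof}

\subsection{Comparison with a planar convex path}

\begin{lemma}\label{lem:schur}
Let $f'=vT$, and suppose that $\theta:W\to\R$ satisfies $\angle(T(s),T(s'))\le|\theta(s)-\theta(s')|\le\pi$ for all $s,s'\in W$. Then $|F'(0)|\ge|\E[ve^{\ii\theta}]|$.
\end{lemma}

\begin{proof}
Since the cosine decreases on $[0,\pi]$, we have $\langle T(s),T(s')\rangle\ge\cos(\theta(s)-\theta(s'))$. Multiplying by $v(s)v(s')$ and integrating with respect to $\mu\otimes\mu$ gives $|\E[vT]|^2\ge|\E[ve^{\ii\theta}]|^2$.
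\end{proof}

Lemma~\ref{lem:schur} is a weighted form of Schur's chord comparison. Log-concavity allows us to compare curvatures as well.

\begin{proposition}[Curvature comparison]\label{prop:compare}
Let $f'=vT$, and suppose that $\theta:W\to\R$ satisfies
\begin{equation}\label{eq:dominate}
\angle(T(s),T(s'))\le\theta(s')-\theta(s)\qquad\text{for all }s<s'\text{ in }W.
\end{equation}
Suppose also that $\E[ve^{\ii\theta}]$ is nonzero and has an argument $\gamma$ with $|\theta-\gamma|\le\pi/2$ on $W$. Then $|F'(0)|\ge\E[v\cos(\theta-\gamma)]>0$ and
\begin{equation}\label{eq:compare}
\kappa_F(0)\le\frac{\E[\psi v\sin(\theta-\gamma)]}{\E[v\cos(\theta-\gamma)]^2}.
\end{equation}
The right-hand side is the curvature at $0$ of the mollified planar path with speed $v$ and heading $\theta$.
\end{proposition}

\begin{proof}
Subtracting a constant from $\theta$, assume $\gamma=0$, so that $\E[v\sin\theta]=0$. The bound on $|F'(0)|$ is Lemma~\ref{lem:schur}. By \eqref{eq:beta} and \eqref{eq:dominate}, the function $\theta-\beta$ is nondecreasing. Both $\theta$ and $\beta$ take values in $[-\pi/2,\pi/2]$, where the sine is strictly increasing. Hence $h:=v(\sin\theta-\sin\beta)$ crosses once, and it has mean zero by \eqref{eq:kappa}. Lemma~\ref{lem:cut} with $\chi=\psi$ gives
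\[
0\le\E[\psi Y]\le\E[\psi v\sin\theta],
\]
and \eqref{eq:compare} follows. The last claim is \eqref{eq:deriv} applied to $ve^{\ii\theta}$.
\end{proof}

\subsection{A lower bound on the speed}

For a nondecreasing function $\omega:[0,2\ep]\to[0,\infty)$, define
\begin{equation}\label{eq:thetaomega}
\theta_\omega(s):=\tfrac12\sgn(s)\,\omega(2|s|),\qquad |s|\le\ep .
\end{equation}
The next result says that no heading with modulus of continuity $\omega\le\pi$ loses more speed under mollification than $\theta_\omega$.

\begin{theorem}[Speed inequality]\label{thm:speed}
Let $\omega:[0,2\ep]\to[0,\pi]$ be nondecreasing. If $\theta:W\to\R$ satisfies $|\theta(s)-\theta(s')|\le\omega(|s-s'|)$ for all $s,s'\in W$, then
\[
|\E[e^{\ii\theta}]|\ge\E[\cos\theta_\omega].
\]
\end{theorem}

\begin{proof}
We first reduce to a monotone $\theta$. The function
\[
\theta^\uparrow(s):=\min\{c\in\R\mid\mu(\{\theta\le c\})\ge\Phi_\ep(s)\},\qquad s\in W,
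\]
is nondecreasing and has the same distribution under $\mu$ as $\theta$. Let $s<s'$ in $W$, $h:=s'-s$ and $S:=\{\theta\le\theta^\uparrow(s)\}$. On $W\cap(S+(-h,h))$ we have $\theta\le\theta^\uparrow(s)+\omega(h)$, and this set has measure at least $\Phi_\ep(s')$ by Theorem~\ref{thm:bobkov}. Thus $\theta^\uparrow(s')\le\theta^\uparrow(s)+\omega(h)$, and we may replace $\theta$ by $\theta^\uparrow$.

Replacing $\theta$ by $\lambda\theta$ and letting $\lambda\uparrow1$ at the end, we may also assume $\sup\theta-\inf\theta<\pi$. Then $\E[e^{\ii\theta}]$ is nonzero and has an argument in $[\inf\theta,\sup\theta]$. After subtracting this argument from $\theta$, we have
\[
\sup|\theta|<\pi,\qquad \E[\sin\theta]=0,\qquad |\E[e^{\ii\theta}]|=\E[\cos\theta].
\]
If $\theta=0$ almost everywhere, there is nothing to prove. Otherwise, $J_-:=\{\theta<0\}$ and $J_+:=\{\theta>0\}$ are intervals and
\[
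M:=\int_{J_-}|\sin\theta|\dd\mu=\int_{J_+}\sin\theta\dd\mu>0 .
\]

We now pair the points of $J_-$ with those of $J_+$. For $m\in(0,M)$, define $s_\pm(m)\in J_\pm$ by
\[
\int_{-\ep}^{s_-(m)}|\sin\theta|\dd\mu=m=\int_{s_+(m)}^{\ep}\sin\theta\dd\mu,
\]
and put $x:=\theta(s_+)$, $y:=-\theta(s_-)$, $z:=(x+y)/2$ and $L:=s_+-s_-$. Note that $x,y>0$, $z<\pi/2$ and $z\le\omega(L)/2$. The function $\varphi_\ep|\sin\theta|$ is bounded, and it is bounded away from zero on compact subsets of the interiors of $J_\pm$. Hence $s_\pm$ are monotone, locally bi-Lipschitz maps onto those interiors. Changing variables and using $(1-\cos x)/\sin x=\tan(x/2)$, we get
\begin{equation}\label{eq:loss}
1-\E[\cos\theta]=\int_0^M\Big(\tan\frac x2+\tan\frac y2\Big)\dd m .
\end{equation}
The function $L$ is decreasing, takes values in $(0,2\ep)$, and satisfies almost everywhere
\begin{equation}\label{eq:Lprime}
|L'|=\frac1{\varphi_\ep(s_+)\sin x}+\frac1{\varphi_\ep(s_-)\sin y}
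\ge\frac{2}{\varphi_\ep(L/2)\sqrt{\sin x\sin y}} .
\end{equation}
Here we used the arithmetic--geometric mean inequality, together with
$\varphi_\ep(s_+)\varphi_\ep(s_-)=\varphi_\ep(s_+)\varphi_\ep(-s_-)\le\varphi_\ep(L/2)^2$,
which follows from evenness and log-concavity. Next, since $\cos z>0$,
\[
\tan\frac x2\tan\frac y2
=\frac{\cos\frac{x-y}2-\cos z}{\cos\frac{x-y}2+\cos z}
\le\frac{1-\cos z}{1+\cos z}=\tan^2\frac z2 .
\]
Therefore
\[
\Big(\tan\frac x2+\tan\frac y2\Big)\frac{\sqrt{\sin x\sin y}}2
=\sin z\,\sqrt{\tan\frac x2\tan\frac y2}
\le1-\cos z\le1-\cos\frac{\omega(L)}2 .
\]
Combining this with \eqref{eq:loss} and \eqref{eq:Lprime}, we conclude that
\begin{align*}
1-\E[\cos\theta]
&\le\int_0^M\Big(1-\cos\frac{\omega(L)}2\Big)\varphi_\ep(L/2)\,|L'|\dd m\\
&\le\int_0^{2\ep}\Big(1-\cos\frac{\omega(L)}2\Big)\varphi_\ep(L/2)\dd L
=1-\E[\cos\theta_\omega].\qedhere
\end{align*}
\end{proof}

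\section{Curvature guarantees for overlapping corners}\label{sec:curv}

We first solve Problem~\ref{prob} for two classes of unit-speed paths. Any sequence of waypoints can be parametrized with unit speed, by placing the knots at the accumulated segment lengths. We then turn to arbitrary parametrizations, which include the one in \cite{source}.

\subsection{The case of constrained lengths and angles}

\begin{definition}[Regular polygon]\label{def:polygon}
For $\ell,\alpha>0$, let $\mathcal P_n(\ell,\alpha)$ be the class of unit-speed polygonal paths in $\R^n$ whose knots are at least $\ell$ apart and whose turning angles are at most $\alpha$. The \emph{regular polygon} is the planar unit-speed path with heading $\alpha\lfloor s/\ell\rfloor$, which need not close up. We denote its mollification by $R$.
\end{definition}

A window contains at most $k:=\lceil2\ep/\ell\rceil$ knots, and we shall assume that
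\begin{equation}\label{eq:half}
(k+1)\,\alpha\le\pi .
\end{equation}
By a \emph{staircase} we mean a function equal to $j\alpha$ on $[t_j,t_{j+1})$ for each $j\in\Z$, where $t_{j+1}-t_j\ge\ell$. The following lemma allows us to apply Proposition~\ref{prop:compare} to staircases.

\begin{lemma}\label{lem:stair}
Assume \eqref{eq:half} and let $\theta$ be a staircase. Then $\E[e^{\ii\theta}]$ is nonzero, and it has a unique argument $\gamma(\theta)$ such that $|\theta-\gamma(\theta)|<\pi/2$ on $W$.
\end{lemma}

\begin{proof}
Let $\theta_-$ and $\theta_+$ be the minimum and the maximum of $\theta$ on $W$. An open or half-open interval of length $L$ contains at most $\lceil L/\ell\rceil$ of the points $t_j$. Hence $\theta_+-\theta_-\le k\alpha<\pi$ and, for $s\in W$,
\[
\theta(s)-\theta_-\le\alpha\lceil(\ep+s)/\ell\rceil,\qquad
\theta_+-\theta(s)\le\alpha\lceil(\ep-s)/\ell\rceil .
\]
Since $\lceil(\ep+s)/\ell\rceil+\lceil(\ep-s)/\ell\rceil\le k+1$, condition \eqref{eq:half} shows that $m(s):=(\theta(s)+\theta(-s))/2$ lies in the interval
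\[
J:=[\theta_-,\theta_+]\cap[\theta_+-\pi/2,\ \theta_-+\pi/2],
\]
whose length is less than $\pi$. As $\varphi$ is even,
\[
\E[e^{\ii\theta}]=\int_W\cos\Big(\frac{\theta(s)-\theta(-s)}2\Big)e^{\ii m(s)}\dd\mu(s),
\]
and the cosine is positive. Thus $\E[e^{\ii\theta}]$ is nonzero and has an argument $\gamma\in J$, which can be an endpoint of $J$ only if $m=\gamma$ almost everywhere. Near $s=\pm\ep$ we have $m=(\theta_-+\theta_+)/2$, and this value lies strictly between $\theta_+-\pi/2$ and $\theta_-+\pi/2$. Therefore so does $\gamma$. Uniqueness holds because two arguments differ by a multiple of $2\pi$.
\end{proof}

We are now ready for the main result.

\begin{theorem}[The regular polygon is the worst case]\label{thm:polygon}
Let $\varphi$ satisfy Assumption~\ref{ass} and suppose that \eqref{eq:half} holds. Then $R'$ never vanishes. For every $n\ge2$, every $f\in\mathcal P_n(\ell,\alpha)$ and every $t\in\R$, there is a $u\in[0,\ell]$ such that
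\[
|F'(t)|\ge|R'(u)|\qquad\text{and}\qquad\kappa_F(t)\le\kappa_R(u).
\]
Consequently, Problem~\ref{prob} for $\mathcal P_n(\ell,\alpha)$ is solved by
\begin{equation}\label{eq:kstar}
\kappa^*(\ell,\alpha,\ep):=\max_{0\le u\le\ell}\kappa_R(u).
\end{equation}
\end{theorem}

\begin{proof}
Take $t=0$. We first pass to a planar convex path. Adding knots with turning angle zero on any unbounded segment, we may index the knots of $f$ as $(t_j)_{j\in\Z}$ with $t_{j+1}-t_j\ge\ell$. Let $\theta$ be the corresponding staircase and let $\gamma:=\gamma(\theta)$. The triangle inequality on the sphere gives \eqref{eq:dominate}. By Lemma~\ref{lem:stair} and Proposition~\ref{prop:compare},
\begin{equation}\label{eq:step1}
|F'(0)|\ge\E[\cos(\theta-\gamma)],\qquad
\kappa_F(0)\le\frac{\E[\psi\sin(\theta-\gamma)]}{\E[\cos(\theta-\gamma)]^2}.
\end{equation}

Next we choose $u$. For $u\in\R$, consider the staircase $\theta_u(s):=\alpha\lfloor(s+u)/\ell\rfloor$, for which
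\[
R'(u)=\E[e^{\ii\theta_u}]\ne0,\qquad R''(u)=\E[\psi e^{\ii\theta_u}].
\]
The map $u\mapsto\gamma(\theta_u)$ is continuous. Indeed, given $u_0$, choose $s\in W$ with $s+u_0\notin\ell\Z$. For $u$ near $u_0$, the number $\gamma(\theta_u)$ is the argument of $R'(u)$ that lies within $\pi/2$ of the fixed number $\theta_{u_0}(s)$. Moreover, $\gamma(\theta_{u+\ell})=\gamma(\theta_u)+\alpha$. The map is therefore onto $\R$, and we fix $u$ with $\gamma(\theta_u)=\gamma$.

We claim that $\theta_u-\theta$ crosses once. Otherwise there are $s<s'$ and integers $j,j'$ with
\[
\theta(s)<\theta_u(s)=j\alpha,\qquad \theta_u(s')<\theta(s')=j'\alpha .
\]
These relations give $j\ell-u\le s<t_j$ and $t_{j'}\le s'<j'\ell-u$. It follows that $j<j'$ and $t_{j'}-t_j<(j'-j)\ell$, which contradicts the spacing of the knots.

Put $\eta:=\theta-\gamma$ and $\eta_u:=\theta_u-\gamma$. On $W$, both are nondecreasing and take finitely many values, all in $(-\pi/2,\pi/2)$. Thus $h:=\sin\eta_u-\sin\eta$ crosses once, and $\E[h]=0$ by the choice of $u$. The function $\chi:=\tan((\eta+\eta_u)/2)$ is bounded and nondecreasing, and $\cos\eta-\cos\eta_u=\chi h$. Applying Lemma~\ref{lem:cut} with $\psi$ and then with $\chi$, we obtain
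\[
\E[\psi\sin\eta]\le\E[\psi\sin\eta_u],\qquad
\E[\cos\eta]\ge\E[\cos\eta_u]=|R'(u)|.
\]
The numerator in \eqref{eq:step1} is nonnegative, so $|F'(0)|\ge|R'(u)|$ and $\kappa_F(0)\le\kappa_R(u)$. Since $R'(u+\ell)=e^{\ii\alpha}R'(u)$, we may reduce $u$ modulo $\ell$. Finally, the regular polygon, placed in any plane of $\R^n$, belongs to $\mathcal P_n(\ell,\alpha)$ and attains \eqref{eq:kstar}.
\end{proof}

\begin{remark}\label{rem:compute}
Evaluating \eqref{eq:kstar} is a maximization in one variable, with
\[
R'(u)=\sum_{j\in\Z}e^{\ii j\alpha}\big[\Phi_\ep(u-j\ell)-\Phi_\ep(u-(j+1)\ell)\big],
\]
where at most $k+1$ terms are nonzero. Over one period, the heading $\gamma(\theta_u)$ of $R$ increases by $\alpha$ along an arc of length at most $\ell$. Hence, under \eqref{eq:half},
\begin{equation}\label{eq:floor}
\kappa^*(\ell,\alpha,\ep)\ge\alpha/\ell .
\end{equation}
In this range, widening the window cannot push the guarantee below $\alpha/\ell$, although \eqref{eq:old} decays like $1/\ep$.
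\end{remark}

\subsection{The case of a prescribed turning modulus}

We now drop the lower bound on the segment lengths and allow curved pieces.

\begin{definition}[Turning modulus]\label{def:modulus}
Let $\omega:[0,2\ep]\to[0,\infty)$ be nondecreasing. A path with $f'=vT$ has \emph{turning modulus} $\omega$ if there is a function $\theta:\R\to\R$ such that
\[
\angle(T(s),T(s'))\le|\theta(s)-\theta(s')|\le\omega(|s-s'|)
\qquad\text{whenever }|s-s'|<2\ep .
\]
\end{definition}

For a piecewise $C^2$ path in $\R^n$, one can take for $\theta$ the accumulated turning, that is, the sum of the turning angles plus the integral of the curvature in arc length. The condition then bounds the total turning on each interval. In the plane one can also take a heading, so that left and right turns cancel.

\begin{theorem}[Guarantee from a turning modulus]\label{thm:modulus}
Let $\varphi$ satisfy Assumption~\ref{ass}, let $\omega:[0,2\ep]\to[0,\pi]$ be nondecreasing, and with $\theta_\omega$ as in \eqref{eq:thetaomega} set
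\[
C_\omega:=\E[\cos\theta_\omega],\qquad
A_\omega:=\E[\psi\sin\theta_\omega],\qquad
D_\omega:=2\int_0^\ep(1-\Phi_\ep(r))\sin\theta_\omega(r)\dd r .
\]
Suppose that $C_\omega>0$, which only excludes the case $\omega\equiv\pi$ on $(0,2\ep)$. Then every unit-speed path in $\R^n$ with turning modulus $\omega$ satisfies, on all of $\R$,
\begin{equation}\label{eq:modulus}
|F'|\ge C_\omega,\qquad |F''|\le A_\omega,\qquad
\kappa_F\le\frac{A_\omega}{C_\omega^2},\qquad |F-f|\le D_\omega .
\end{equation}
If $\omega$ is concave, one planar path of this class attains all four bounds at $t=0$.
\end{theorem}

\begin{proof}
Take $t=0$. The first bound follows from Lemma~\ref{lem:schur} and Theorem~\ref{thm:speed}. Since $\varphi$ is even, \eqref{eq:deriv} and Fubini's theorem give
\begin{align*}
F''(0)&=\int_0^\ep|\varphi_\ep'(r)|\,(T(r)-T(-r))\dd r,\\
F(0)-f(0)&=\int_0^\ep(1-\Phi_\ep(r))\,(T(r)-T(-r))\dd r .
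\end{align*}
As $|T(r)-T(-r)|\le2\sin\theta_\omega(r)$, the second and fourth bounds follow. The third is a consequence of $\kappa_F\le|F''|/|F'|^2$.

Now let $\omega$ be concave. If $0<s<s'\le\ep$, then
\[
\omega(2s')-\omega(2s)\le\omega(2(s'-s))-\omega(0)\le2\omega(s'-s).
\]
If $-\ep\le s\le0\le s'\le\ep$, then $\omega(2s')+\omega(2|s|)\le2\omega(s'-s)$. Since $\theta_\omega$ is odd, we get $|\theta_\omega(s)-\theta_\omega(s')|\le\omega(|s-s'|)$ on $[-\ep,\ep]$. Extend $\theta_\omega$ by the constants $\theta_\omega(\pm\ep)$. The unit-speed path with this heading has turning modulus $\omega$, and it satisfies $F'(0)=C_\omega$, $F''(0)=\ii A_\omega$ and $F(0)-f(0)=\ii D_\omega$.
\end{proof}

For an affine modulus, the bound splits into a term for the corners and a term for the distributed turning.

\begin{corollary}\label{cor:affine}
Let $0\le\Theta<\pi$, $K\ge0$ and $\Theta+2K\ep\le\pi$. For unit-speed paths with turning modulus $\omega(L)=\Theta+KL$, Problem~\ref{prob} is solved by
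\begin{equation}\label{eq:affine}
\kappa^*=\frac{2\varphi(0)\sin(\Theta/2)}{\ep\,C^2}+\frac KC,\qquad
C:=\int_{-1}^1\varphi(x)\cos\Big(\frac\Theta2+K\ep|x|\Big)\dd x .
\end{equation}
\end{corollary}

\begin{proof}
We have $C_\omega=C$, and an integration by parts gives $A_\omega=2\varphi_\ep(0)\sin(\Theta/2)+KC$.
\end{proof}

\begin{remark}
For $K=0$, formula \eqref{eq:affine} gives
\begin{equation}\label{eq:corner}
\kappa_F\le\frac{\varphi(0)}{\ep}\,\frac{2\sin(\Theta/2)}{\cos^2(\Theta/2)} .
\end{equation}
This is the value of \eqref{eq:old} for two unit vectors at angle $\Theta$. Thus, at unit speed, the two-segment formula holds for any number of corners once its angle is read as the largest turning in a window, provided that this is less than $\pi$. For $\Theta=0$, the corollary says that the circle is the worst unit-speed $C^2$ path of curvature at most $K$, provided $K\ep\le\pi/2$. Finally, under \eqref{eq:half}, the choice $\Theta=\alpha$ and $K=\alpha/\ell$ gives an upper bound on \eqref{eq:kstar} that needs no maximization.
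\end{remark}

\subsection{The limit of a half turn}

A unit-speed path that reverses its direction at a single corner has $F'=0$ there, so \eqref{eq:corner} cannot extend to $\Theta=\pi$. The same threshold appears when the turning is spread out, even though the speed then stays positive.

\begin{proposition}[Optimality of $\pi$]\label{prop:pi}
Let $\varphi$ satisfy Assumption~\ref{ass} and let $c>\pi$. The curvature bound of Theorem~\ref{thm:polygon} fails if $\pi$ is replaced by $c$ in \eqref{eq:half}. The curvature bound of Theorem~\ref{thm:modulus} fails for some linear $\omega$ with values in $[0,c]$ and $C_\omega>0$.
\end{proposition}

\begin{proof}
Let $\ep=1$, $\pi/2<K<\min\{\pi,c/2\}$ and $\omega(L)=KL$. For $\pi/(2K)<r\le1$, let $\zeta_r(s):=K\max\{-r,\min\{s,r\}\}$. The unit-speed path with heading $\zeta_r$ has turning modulus $\omega$. It satisfies $F'(0)=C_r$ and $F''(0)=\ii A_r$, where
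\[
C_r:=\E[\cos\zeta_r],\qquad
A_r:=\E[\psi\sin\zeta_r]=2K\int_0^r\varphi(s)\cos(Ks)\dd s .
\]
For $r=1$, these are $C_\omega$ and $A_\omega$. We have $A_1>0$ because $K<\pi$, and hence $C_1=A_1/K>0$. For $r<1$, let $q:=\int_r^1\varphi>0$. Then
\[
A_r-A_1\ge2K|\cos(Kr)|\,q,\qquad 0\le C_r-C_1\le2K(1-r)\,q .
\]
As $r\uparrow1$, the first difference is at least a positive multiple of $q$, while the second is $o(q)$. We may therefore fix $r<1$ with $A_r/C_r^2>A_1/C_1^2$, which proves the second claim.

For the first claim, let $\alpha=K\ell$ and $\ell\to0$, so that $(k+1)\alpha\to2K<c$. The heading $\zeta_r(\ell\lfloor s/\ell\rfloor)$ defines a path in $\mathcal P_2(\ell,\alpha)$ and converges uniformly to $\zeta_r$. By \eqref{eq:deriv}, its mollified curvature at $0$ tends to $A_r/C_r^2$. On the other hand, $|\theta_u(s)-Ks|\le K\ell$ for all $u\in[0,\ell]$, so $\max\kappa_R\to A_1/C_1^2$. For small $\ell$, the regular polygon is not the worst case.
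\end{proof}

\begin{remark}
A weaker guarantee survives when $\omega$ exceeds $\pi$. With $\bar\omega:=\min\{\omega,\pi\}$, the computations in Theorem~\ref{thm:modulus} and Lemma~\ref{lem:schur} give, at unit speed, $|F''|\le A_{\bar\omega}$ and $|F'|^2\ge\iint\cos\bar\omega(|s-s'|)\dd\mu(s)\dd\mu(s')$. The quotient bounds the curvature whenever the double integral is positive. We do not claim that it is sharp.
\end{remark}

\subsection{The case of a general parametrization}

With knots at the integers, as in \cite{source}, the speed on each segment equals its length. We therefore finish with two bounds that allow the speed to vary.

\begin{theorem}[Arbitrary speeds]\label{thm:speeds}
Let $\varphi$ satisfy Assumption~\ref{ass}. The following statements hold in $\R^n$.
\begin{enumerate}
\item Let $f$ be polygonal, $t\in\R$ and $V:=\{f'(s)\mid |s-t|<\ep\}$. If $d:=\dist(0,\co V)>0$, then $|F'(t)|\ge d$ and
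\begin{equation}\label{eq:pairs}
\kappa_F(t)\le\frac{\varphi(0)}{\ep\,d^2}\,
\max_{X,X'\in V}\frac{|X\wedge X'|}{\dist(0,[X,X'])} .
\end{equation}
\item Let $f$ have constant turning modulus $\Theta<\pi$ and speed in $[a,\rho a]$, where $a>0$ and $\rho\ge1$. Then $|F'|\ge a\cos(\Theta/2)$ and
\begin{equation}\label{eq:ratio}
\kappa_F\le\frac{\rho\,I(1/(2\rho))}{a\,\ep}\,\frac{2\sin(\Theta/2)}{\cos^2(\Theta/2)} .
\end{equation}
\item For all such $\Theta,a,\rho$ and all $\ep>0$, the class in the second statement contains a planar polygonal path with at most four segments, and suitably placed knots, for which $\kappa_F(0)$ is at least $(2-1/\rho)^{-2}>1/4$ times the right-hand side of \eqref{eq:ratio}.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $t=0$. For the first statement, $F'(0)\in\co V$, so $|F'(0)|\ge d$. Let $N$ and $Y$ be as in \eqref{eq:kappa}. Let $X_-,X_+\in V$ minimize and maximize $\langle\cdot,N\rangle$, and put $w:=\langle X_+-X_-,N\rangle$. Since $Y$ takes values in an interval of length $w$ and $\E[\psi]=0$, Lemma~\ref{lem:cut} gives $\E[\psi Y]\le w\varphi(0)/\ep$. Since $\E[Y]=0$, some $X\in[X_-,X_+]$ is orthogonal to $N$. The component of $X_+-X_-$ orthogonal to $X$ then has norm at least $w$, so
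\[
|X_-\wedge X_+|=|X\wedge(X_+-X_-)|\ge w\,|X|\ge w\dist(0,[X_-,X_+]).
\]
Substituting into \eqref{eq:kappa} proves \eqref{eq:pairs}.

For the second statement, let $b:=\rho a$ and $\bar v:=\E[v]\in[a,b]$. On $W$, the function $\theta$ of Definition~\ref{def:modulus} stays within $\Theta/2$ of a constant. Hence Lemma~\ref{lem:schur} gives $|F'(0)|\ge\bar v\cos(\Theta/2)$. We may assume that $Y=v\sin\beta$ is not almost everywhere zero. Its positive and negative parts $Y^\pm$ then have a common mean $M>0$. Let $\sigma_\pm:=\sup_W(\pm\sin\beta)>0$ and $\sigma:=\sigma_++\sigma_-$. By \eqref{eq:beta}, $\sup_W\beta-\inf_W\beta\le\Theta$, and so $\sigma\le2\sin(\Theta/2)$. Moreover, $M\le\sigma_\pm\E[v\ind_{\{\pm\beta>0\}}]$, whence
\[
\frac{4M}\sigma\le\frac M{\sigma_+}+\frac M{\sigma_-}\le\bar v .
\]
Apply Lemma~\ref{lem:cut} to $Y^\pm/(b\sigma_\pm)$. Using the concavity of $I$, and then its monotonicity on $[0,1/2]$, we get
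\[
\ep\,\E[\psi Y]
\le b\sigma_+I\Big(\frac M{b\sigma_+}\Big)+b\sigma_-I\Big(\frac M{b\sigma_-}\Big)
\le b\sigma I\Big(\frac{2M}{b\sigma}\Big)
\le2b\sin\frac\Theta2\;I\Big(\frac{\bar v}{2b}\Big).
\]
Since $I(q)/q$ is nonincreasing, $I(\bar v/(2b))/\bar v^2\le I(a/(2b))/a^2$. Together with \eqref{eq:kappa}, this proves \eqref{eq:ratio}.

For the third statement, let $q:=1/(2\rho)$ and choose $r\in[0,\ep)$ with $\Phi_\ep(-r)=q$. Take the heading $-\Theta/2$ for $s<0$ and $\Theta/2$ for $s\ge0$, with speed $a$ on $[-r,r)$ and $b$ elsewhere. By \eqref{eq:deriv},
\[
F'(0)=a\Big(2-\frac1\rho\Big)\cos\frac\Theta2,\qquad
F''(0)=\frac{2\ii}\ep\,\big(a\varphi(0)+(b-a)I(q)\big)\sin\frac\Theta2 .
\]
The claim follows from $\varphi(0)\ge I(q)$.
\end{proof}

\begin{remark}
For a window that meets two segments, \eqref{eq:pairs} is exactly \eqref{eq:old}. In general it is at most half of \eqref{eq:oldglobal}. It replaces the sum by a maximum and involves only the segments in the window, so it also applies to closed routes. For $a=\rho=1$, the bound \eqref{eq:ratio} reduces to the exact value \eqref{eq:corner}.
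\end{remark}

\section{Comparison with the earlier guarantees}\label{sec:ex}

We evaluate the bounds in three situations, using the mollifier of Example~\ref{ex:bump}. Each comparison uses paths with knots at the integers, as in \cite{source}.

\subsection{Closely spaced waypoints}

Let $\ell=1$, $\alpha=\pi/36$ and $\ep=10$, so that $k=20$ and \eqref{eq:half} holds. Applied to each corner of the regular polygon, \eqref{eq:old} predicts a curvature below $0.0073$. To bound the true value, we use \eqref{eq:affine} with $\Theta=K=\alpha$. Since $\varphi$ is even and unimodal, $\int|x|\varphi\le1/2$ and $\int x^2\varphi\le1/3$. The inequality $\cos x\ge1-x^2/2$ then gives $C\ge0.853$. Together with \eqref{eq:floor}, this yields
\[
0.087\le\kappa^*(1,\pi/36,10)\le0.113 .
\]
The corner-by-corner approximation is thus too small by a factor of more than eleven. By \eqref{eq:floor}, this factor tends to infinity when $\alpha=1/\ep$ and $\ep\to\infty$. The estimate \eqref{eq:oldglobal} does not apply to the polygon with $\alpha=\pi/36$, because it is closed.

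\subsection{Routes on a grid}

Consider a planar route made of unit steps to the east or to the north, in any order. Its heading lies in $\{0,\pi/2\}$, so \eqref{eq:corner} gives $\kappa_F\le2\sqrt2\,\varphi(0)/\ep$ for every $\ep>0$. A route with a single corner attains this value. Hence a curvature limit $\kappa_{\max}$ is met by all such routes if and only if $\ep\ge2\sqrt2\,\varphi(0)/\kappa_{\max}$. For a route with $p/2$ steps of each kind, \eqref{eq:oldglobal} is larger by the factor $p^2/2$.

\subsection{Segments of very different lengths}

Consider two segments of lengths $a$ and $\rho a$ with a fixed turning angle $\Theta\in(0,\pi)$. The right-hand side of \eqref{eq:old} is at least $\varphi(0)\rho\sin\Theta/(a\ep)$, which is linear in $\rho$. To evaluate \eqref{eq:ratio}, put $z:=1/(1-x^2)$ and $g:=-\varphi'/\varphi=2xz^2$. As $x\uparrow1$ we have $g'/g^2\to0$, so l'H\^opital's rule gives $q:=1-\Phi_1(x)\sim\varphi(x)/g(x)$. It follows that $\log(1/q)\sim z$ and $I(q)\sim2q\log^2(1/q)$. Therefore
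\[
\rho\,I(1/(2\rho))\sim\log^2\rho\qquad\text{as }\rho\to\infty .
\]
Thus \eqref{eq:ratio} improves on \eqref{eq:old} by an unbounded factor even for a single corner.

\section{Conclusions}\label{sec:con}

We have extended the curvature guarantee of \cite{source} to windows that contain any number of corners, for even log-concave mollifiers and in any dimension. At unit speed, the exact worst case is the regular polygon when lengths and angles are constrained as in \eqref{eq:half}. It is the path with heading \eqref{eq:thetaomega} when the turning has a concave modulus bounded by $\pi$. In both cases the constant $\pi$ cannot be increased. For variable speeds and less than a half turn per window, our bound is within a factor of four of the worst case. The exact constant for variable speeds, and the exact worst case beyond a half turn per window, remain open.

\begin{thebibliography}{10}

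\bibitem{source}
A.~Gonz\'alez-Calvin, J.~F. Jim\'enez Castellanos, and H.~Garc\'ia de Marina, ``Efficient path generation with curvature guarantees by mollification,'' arXiv:2512.13183, 2025.

\bibitem{directional}
A.~Gonz\'alez-Calvin, J.~F. Jim\'enez, and H.~Garc\'ia de Marina, ``Directional mollification for knot-preserving $C^\infty$ smoothing of polygonal chains with explicit curvature bounds,'' arXiv:2603.21831, 2026.

\bibitem{yang}
K.~Yang and S.~Sukkarieh, ``An analytical continuous-curvature path-smoothing algorithm,'' \emph{IEEE Trans. Robot.}, vol.~26, no.~3, pp.~561--568, 2010.

\bibitem{epstein}
C.~L. Epstein and M.~O'Neil, ``Smoothed corners and scattered waves,'' arXiv:1506.08449, 2015.

\bibitem{reach}
H.~Dal Poz Kou\v{r}imsk\'a, A.~Lieutier, and M.~Wintraecken, ``A free lunch: manifolds of positive reach can be smoothed without decreasing the reach,'' arXiv:2412.04899, 2024.

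\bibitem{sullivan}
J.~M. Sullivan, ``Curves of finite total curvature,'' arXiv:math/0606007, 2006.

\bibitem{karlin}
S.~Karlin and A.~Novikoff, ``Generalized convex inequalities,'' \emph{Pacific J. Math.}, vol.~13, pp.~1251--1279, 1963.

\bibitem{korneichuk}
N.~Korneichuk, \emph{Exact Constants in Approximation Theory}. Cambridge University Press, 1991.

\bibitem{bobkov}
S.~Bobkov, ``Extremal properties of half-spaces for log-concave distributions,'' \emph{Ann. Probab.}, vol.~24, no.~1, pp.~35--48, 1996.

\bibitem{dubins}
S.~Eriksson-Bique, D.~Kirkpatrick, and V.~Polishchuk, ``Discrete Dubins paths,'' arXiv:1211.2365, 2012.

\end{thebibliography}

\end{document}
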